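# An Error Floor for Phasing Bounded-Contrast Images with One Random Phase Illumination and No Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fannjiang and Liao found numerically that one random phase illumination (RPI) suffices to phase nonnegative test images at the oversampling ratio $\sigma=1$. We prove that no such guarantee for nonnegative images is stable uniformly in the image size. Let $f$ be any positive $N$-pixel image of bounded contrast, and let the mask phases be independent and uniform. For every tolerance $\delta>0$ and all large $N$, with probability exponentially close to one, there are $e^{cN}$ positive images at mutual relative distance at least $c$ that fit the Fourier magnitudes of $f$ to within $\delta$. The constant $c>0$ depends on the contrast but not on $\delta$ or $N$. Thus the worst-case error on large images does not tend to zero with the noise level.

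## 1. Introduction

In Fourier phase retrieval one must recover an image after the phases of its Fourier transform have been lost. The amount of data is measured by the oversampling ratio $\sigma$, the number of magnitudes per unknown pixel [3]. For real images, counting unknowns gives the requirement $\sigma\ge1$.

A random phase mask makes the problem much better posed. With about $2^d$-fold oversampling in dimension $d\ge2$, it almost surely determines a real image up to sign, unless the support lies on a line [2]. Alternating projections then converge locally [4]. Without oversampling, current guarantees use $O(\log N)$ masks [5, 6], while recent single-mask experiments rely on learned priors [7].

Fannjiang and Liao [1] observed that nonnegativity appears to be enough. They reconstructed nonnegative images from one RPI at $\sigma=1$, and concluded that the dimension count is attained. We show that this conclusion cannot be made into a stability guarantee independent of the image size. It fails at *every* large positive image of bounded contrast, even if each pixel is known beforehand to within one percent.

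The lower bounds known to us are of other kinds. Barnett et al. [8] study the ill-conditioning of the unmasked problem. Häggblom [9] proves instability of real Gaussian measurements at the injectivity threshold, for signals chosen after the matrix. Xu [10] determines how many measurements recover almost every complex signal. Closest in spirit is the formula of Maillard et al. [11] for the Bayes error, which puts the threshold for full recovery of real signals at ratio one. It concerns random signals and is proved for matrices with a Gaussian factor. Here the image is deterministic, the matrix is a masked Fourier transform, and the ratio is exactly critical.

Let $\mathcal N=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$ be a grid of $N$ pixels, in any dimension, and let $\Phi$ be its unitary discrete Fourier transform. The RPI is $\Lambda=\mathrm{diag}(\lambda(\mathbf n))$, where the $\lambda(\mathbf n)$ are independent and uniform on the unit circle. The data are $Y=|\Phi\Lambda f|$. As in [1], the relative residual of an image $h$ is
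$$r(h)=\frac{\|\,|\Phi\Lambda h|-Y\,\|}{\|Y\|}.$$
A positive image has *contrast at most* $K$ if $\max f\le K\min f$.

The idea of the proof is as follows. A real pixel moves on a line and a Fourier coefficient moves on a circle, so the dimension count is exactly balanced. We first pull the coefficients slightly inside their circles, and then let them diffuse back. The diffusion has an effective dimension slightly above one. Weak Fourier coefficients enlarge this surplus by a logarithmic factor, which pays for keeping every pixel close to $f$.

Several tools are adapted from elsewhere. A fixed-point phase followed by small random increments is used for Gaussian problems in [12, 13]. Freezing coordinates along a walk comes from [14], and our diffusion is modeled on stochastic localization [15]. Lemma 1 draws on [16, 17]. Appendix A uses trees with distinct labels, as in [18], and is related to the universality theorems of [19, 20, 21]. We prove the version needed here.

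Section 2 states the results, Section 3 gives the construction, and Section 4 concludes. The appendices pass to finite images and prove the main theorem.

For arrays we write $\langle g,h\rangle=N^{-1}\sum\bar gh$ and $\|g\|^2=\langle g,g\rangle$. Convolution is also normalized by $N^{-1}$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. We identify $\mathbb C$ with $\mathbb R^2$. A *normal vector* $w$ has law $N(0,I_2)$, and a *standard Gaussian* has the law of $w/\sqrt2$. The map $\psi_R$ clips a real number to $[-R,R]$. Constants $C$ may change from line to line.

## 2. Non-uniqueness

**Theorem 1.** *Let $K\ge1$ and $0<\epsilon<1$. There is $c=c(K,\epsilon)>0$ such that the following holds for every $0<\delta<1$ and all $N\ge N_0(K,\epsilon,\delta)$.*

*Let $f$ be a positive image of contrast at most $K$. With probability at least $1-e^{-c\delta^2N}$, there are $M\ge e^{cN}$ real images $h_1=f,h_2,\dots,h_M$ such that*
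$$(1-\epsilon)f\le h_i\le(1+\epsilon)f,\qquad r(h_i)\le\delta,\qquad \|h_i-h_j\|\ge c\|f\|\quad(i\ne j).$$

The point is that $c$ does not depend on $\delta$. An ill-conditioned Jacobian alone would give only an error that tends to zero with $\delta$.

**Corollary 1.** *Take $\epsilon=1/2$. On the event of Theorem 1:*

*(a) $Y$ is a measurement of each $h_i$ with relative noise at most $2\delta$. Any reconstruction from $(Y,\Lambda)$ has relative error at least $c/3$ for all but at most one of the $h_i$.*

*(b) For each $i$ there are an image $h_i'\ge0$ and a phase mask $\lambda_i'$ with $\|h_i'-h_i\|\le\delta\|f\|$ and $\|\lambda_i'-\lambda\|\le4K\delta$, such that $|\Phi\Lambda_i'h_i'|=Y$ exactly.*

*(c) Error Reduction with the nonnegativity constraint and exact data, started at $h_i$ with $i\ge2$, has relative error at least $c-\delta\sqrt m$ after $m$ steps.*

*Proof.* Part (a) follows from the triangle inequality and $\frac12\|f\|\le\|h_i\|\le\frac32\|f\|$.

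Let $\mathcal P_f$ be a nearest-point map onto $\{g:|\Phi\Lambda g|=Y\}$, so that $\|\mathcal P_fh-h\|=r(h)\|f\|$. For (b), let $h_i'$ and $\lambda_i'$ be the modulus and phase factor of $\Lambda\mathcal P_fh_i$. Then $|\lambda_i'-\lambda|\le2|\mathcal P_fh_i-h_i|/h_i$, and $h_i\ge\|f\|/(2K)$.

In (c), $f_{m+1}$ is the projection of $\mathcal P_ff_m$ onto the convex set of nonnegative images. Hence $\|f_{m+1}-f_m\|^2\le(r(f_m)^2-r(f_{m+1})^2)\|f\|^2$. Sum over the steps and apply the Cauchy–Schwarz inequality. ∎

A small amount of zero padding does not remove the floor.

**Corollary 2.** *Let $f$ vanish outside a known set of $N/\sigma$ pixels, and be positive with contrast at most $K$ on that set. Then Theorem 1 holds with*
$$r(h_i)\le\sqrt\sigma\,\delta+3\sqrt{\sigma-1},\qquad \|h_i-h_j\|\ge(c-2\sqrt{\sigma-1})\|f\|.$$

*Proof.* Fill the zero pixels with the least positive value of $f$. The added array has norm at most $\sqrt{\sigma-1}\,\|f\|$. Apply Theorem 1, and then reset these pixels to zero. ∎

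In particular, the floor persists whenever $\sigma=1+o(1)$.

## 3. Construction of Near-Solutions

### 3.1. A Gaussian model

We work with one typical pixel and one typical frequency.

- The *pixel space* carries a uniform phase factor $\lambda$, standard Gaussians $z_1,z_2,\dots$, and further standard Gaussians $\zeta_1,\zeta_2,\dots$ called seeds.
- The *frequency space* carries standard Gaussians $G,Z_0,Z_1,\dots$. Here $G$ stands for a coefficient of $\Phi\Lambda f$.

All these variables are independent. A complex random variable is *covariant* if a rotation or reflection applied to all the basic variables acts on it in the same way. On each space, the square-integrable covariant variables form a real Hilbert space.

An orthonormal basis consists of the normalized Wick (complex Hermite) monomials [22], multiplied on the pixel side by integer powers of $\lambda$, that have *charge* one. The charge is the number of unconjugated factors minus the number of conjugated ones. We define four closed subspaces:

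- $\mathcal G_1$ is spanned by the $z_i$, and $\mathcal G_2$ by the $Z_i$ with $i\ge1$.
- $\mathcal K_1$ is spanned by the pixel basis elements $p_1,p_2,\dots$ other than $\lambda$ and the $z_i$.
- $\mathcal K_2$ is spanned by the frequency basis elements $P_1,P_2,\dots$ that have degree at least three and are not functions of $G$ alone.

Thus $\mathcal K_2$ consists of the covariant $X$ that satisfy $\mathbb E[X|G]=0$ and are orthogonal to every $Z_i$, $i\ge0$.

Number the bases so that $p_i$ involves no $z_j$ with $j\ge i$, and $P_i$ involves no $Z_j$ with $j>i$. This is possible because infinitely many $p$'s contain no $z$, and infinitely many $P$'s contain only $G$ and $Z_0$. The Fourier transform is modeled by the isometry
$$T:\mathcal K_1\oplus\mathcal G_1\to\mathcal G_2\oplus\mathcal K_2,\qquad Tp_i=Z_i,\quad Tz_i=P_i .$$

Let $g_j$ be the normalized Wick monomial ${:}G^{j+1}\bar G^j{:}$, so that $g_0=G$.

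**Proposition 1.** *Let $F=\sum_{j\ge0}a_jg_j$ have real coefficients and not be a multiple of $G$. Suppose that $\gamma>0$ satisfies*
$$1.02\sum_{j\ge1}a_j^2\big(1+K^2(1-K^{-2})^{2j}\big)\le\gamma^2.\tag{1}$$
*Let $x\in\mathcal K_1\oplus\mathcal G_1$ satisfy $\bar\lambda x\in[-\ell,\ell]$ almost surely, and put*
$$H=G+F+\gamma Z_0+Tx.\tag{2}$$
*Let $\delta'>0$, and let $\chi$ be an array of independent uniform signs, independent of the mask. For all large $N$ and every positive $f$ with $\|f\|=1$ and contrast at most $K$, there is a random real image $h$ such that*
$$\max|h-f|\le K|a_0|+C\gamma+\ell,\qquad \|r(h)\|_2\le\big\||H|-|G|\big\|_2+\delta',\qquad \mathbb E\langle h-f,\chi\rangle\ge\frac\gamma{20}.$$
*Here $C$ is an absolute constant.*

The proof is in Appendix A. It remains to make $|H|$ arbitrarily close to $|G|$, with $F,\gamma,\ell$ small and fixed.

### 3.2. Dimension count

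A *history* consists of finite-dimensional subspaces $\mathcal A_i\subset\mathcal G_i$ and two sigma-fields. The field $\mathcal F_1$ is generated by $\lambda$, $\mathcal A_1$ and finitely many seeds. The field $\mathcal F_2$ is generated by $G$, $\mathcal A_2$ and possibly $Z_0$. We require the elements of $T\mathcal A_1$ to be $\mathcal F_2$-measurable, and those of $T^{-1}\mathcal A_2$ to be $\mathcal F_1$-measurable.

A *move* on side $i$ is an $\mathcal F_i$-measurable random map $\xi:\mathbb R^2\to\mathbb R^2$ with square-integrable Lipschitz constant. It must be covariant when rotations and reflections also act on its argument. It must also satisfy $\mathbb E[\xi(w)|\mathcal F_i]=0$ for an independent normal vector $w$. Evaluating at such a $w$, and using the Frobenius norm of the Jacobian, define
$$\dim_\gamma\xi=\frac{(\mathbb E\operatorname{div}\xi)^2-2\gamma^2}{\mathbb E|D\xi|^2-\gamma^2},\qquad \dim=\dim_0 .$$
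Orthogonal projection onto a line has dimension one. More generally, for an invariant event $A\in\mathcal F_1$,
$$\xi(w)=\lambda\,1_A\,\psi_R(\Re(\bar\lambda w))\quad\text{has}\quad\dim\xi=\mathbb P(A)\,\mathbb P(|w_1|<R).\tag{3}$$

**Lemma 1.** *Let $\xi$ be a pixel move and $\eta$ a frequency move, with $\mathbb E\operatorname{div}\xi>0$ and $\mathbb E\operatorname{div}\eta>\sqrt2\gamma\ge0$. Assume $\gamma=0$ if the history contains $Z_0$. Suppose that*
$$\dim\xi+\dim_\gamma\eta>2.$$
*Then there are covariant normal vectors $w,w'$, independent of $\mathcal F_1,\mathcal F_2$ respectively and measurable in a larger history, such that*
$$\eta(w')=\gamma Z_0+T(t\,\xi(w))$$
*for a constant $t>0$ with $t^2\le\mathbb E|\eta|^2/\mathbb E|\xi|^2$.*

*Proof.* Put $\alpha=\mathbb E\operatorname{div}\xi/\sqrt2$, $m_1=\mathbb E|\xi|^2$ and $D_1=\mathbb E|D\xi|^2$. Define $\beta,m_2,D_2$ in the same way for $\eta$. Gaussian integration by parts and the Poincaré inequality give $\alpha^2\le m_1\le D_1$ and $\beta^2\le m_2\le D_2$. Set
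$$t^2=\frac{m_2-\gamma^2}{m_1},\qquad\theta^2=m_2-\beta^2,\qquad\rho=\frac\theta{t\alpha}.$$
By hypothesis,
$$\rho^2\le\frac{D_2-\beta^2}{D_2-\gamma^2}\cdot\frac{D_1}{\alpha^2}<1.\tag{4}$$

Take an unused seed $\zeta$. For a unit vector $z\in\mathcal G_1\ominus\mathcal A_1$, let
$$w=\sqrt2\big(\rho z+\sqrt{1-\rho^2}\,\zeta\big),\qquad\mu(z)=t\xi(w)-\theta z .$$
Then $\mu(z)$ is orthogonal to $z$ and has mean zero given $\mathcal F_1$. The elements of $\mathcal G_1$ orthogonal to $z$ and $\mathcal A_1$ are independent of it. So $\mu(z)$ lies in $\mathcal K_1$ and is orthogonal to $T^{-1}\mathcal A_2$. Its squared norm is $t^2m_1-\theta^2=\beta^2-\gamma^2$. Consequently
$$Z=(\gamma Z_0+T\mu(z))/\beta$$
is a standard Gaussian independent of $\mathcal F_2$.

Put $w'=\sqrt2Z$ and $\nu(Z)=\eta(w')-\beta Z$. The same reasoning shows that $\nu(Z)$ lies in $\mathcal K_2$, is orthogonal to $T\mathcal A_1$, and has norm $\theta$.

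We seek $z$ with $\nu(Z)=\theta Tz$. If $\theta=0$, any $z$ will do. Otherwise $z\mapsto T^{-1}\nu(Z)/\theta$ maps the unit sphere of $\mathcal G_1\ominus\mathcal A_1$ to itself, and we show that it is a contraction.

Let $z,z'$ be jointly circular standard Gaussians with real correlation $\kappa$, and let $\phi$ have Hermite components $\phi_j$ of degree $j$. Since $1-\kappa^j\le j(1-\kappa)$,
$$\|\phi(z)-\phi(z')\|_2^2=2\sum_j(1-\kappa^j)\|\phi_j\|_2^2\le\tfrac12\mathbb E|D\phi|^2\,\|z-z'\|_2^2 .$$
Apply this conditionally on the history and the seed. We have
$$\tfrac12\mathbb E|D\mu|^2=\theta^2(D_1/\alpha^2-1),\qquad\tfrac12\mathbb E|D\nu|^2=D_2-\beta^2 .$$
So the squared Lipschitz constant of our map is at most $(D_1/\alpha^2-1)(D_2/\beta^2-1)$. This is less than one, because (4) implies $\alpha^2/D_1+\beta^2/D_2>1$.

The sphere is complete, so there is a fixed point. At that point,
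$$T(t\xi(w))=T\mu(z)+\theta Tz=\beta Z-\gamma Z_0+\nu(Z)=\eta(w')-\gamma Z_0 .$$
Adjoining $z$, $\zeta$, $T\mu(z)$ and $Z_0$ gives the larger history. ∎

### 3.3. The inward step

Let $v>0$ be small, and set
$$L=\log(1/v),\qquad\gamma^2=\tfrac25v^2L,\qquad k=\tfrac{15}{16}.$$
Since $|G|^2$ is exponential, the variable $\tau=s|G|^2$ satisfies, for large $s$ and fixed $a>1$,
$$\mathbb E[\tau^{-1};\tau\ge4]=\frac{\log s+O(1)}s,\qquad\mathbb E[\tau^{-a};\tau\ge4]=O(1/s),\qquad\mathbb P(\tau<4)\le\frac4s.\tag{5}$$

Write $u=\sqrt v/|G|$ and $w_1+iw_2=w\bar G/|G|$. For $u\le1/2$, define
$$\Theta(w)=G\,\varrho(w_1)\,e^{iuw_2/2},\qquad\varrho(w_1)=\Big(1-\frac{u^2}{\max(1+kuw_1,\,1/2)}\Big)^{1/2}.$$
For $u>1/2$, let $\Theta(w)=\frac{\sqrt3}2G$. Put $F=\mathbb E[\Theta(w)|G]-G=\sum a_jg_j$.

**Proposition 2.** *Let $v$ be small enough in terms of $K$. Then $F$ is not a multiple of $G$, $|a_0|\le Cv$, and (1) holds. Moreover, there are a history and, measurable in it, a normal vector $w'$ independent of $G$ and a variable $x_0$ such that*
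$$H_0:=\Theta(w')=G+F+\gamma Z_0+Tx_0,\qquad\bar\lambda x_0\in[-v^{1/4},v^{1/4}].$$

*Proof.* Condition on $G$ with $u\le1/2$. Then $|\varrho'|\le Cu^3$, and
$$\mathbb E\varrho=1-\tfrac12u^2+O(u^3),\qquad\mathbb E\varrho^2=1-u^2+O(u^3),\qquad\mathbb E\varrho'=\tfrac k2u^3+O(u^4).$$
Also $\mathbb Ee^{iuw_2/2}=e^{-u^2/8}$, and
$$\operatorname{div}\Theta=|G|(\varrho'+\tfrac12u\varrho)\cos(uw_2/2),\qquad|D\Theta|^2=|G|^2(\varrho'^2+\tfrac14u^2\varrho^2).$$
It follows that
$$\mathbb E[\operatorname{div}\Theta|G]=\sqrt v\big(\tfrac12+\tfrac5{32}u^2+O(u^3)\big),\qquad\mathbb E[|D\Theta|^2|G]=v\big(\tfrac14-\tfrac14u^2+O(u^3)\big),$$
and $F=-G(\frac58u^2+O(u^3))$.

Let $\eta=\Theta-G-F$. It is a move for the history containing only $\lambda$ and $G$. Averaging over $G$ by (5), with $s=1/v$, gives $\mathbb E\operatorname{div}\eta\sim\sqrt v/2$, $\mathbb E|D\eta|^2\sim v/4$, and
$$(\mathbb E\operatorname{div}\eta)^2-\mathbb E|D\eta|^2=\tfrac{13}{32}v^2L+O(v^2),\qquad\|F\|_2^2=\tfrac{25}{64}v^2L+O(v^2).$$
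Since $\frac{13}{32}-\frac25=\frac1{160}$, we obtain
$$\dim_\gamma\eta=1+\big(\tfrac1{40}+o(1)\big)vL .$$
Take $\xi$ from (3), with $A$ the whole space and $R=v^{-1/4}$. Then $\dim\xi\ge1-v$, so Lemma 1 applies, with $t^2\le v$. Put $x_0=t\xi(w)$.

Finally, $|F|\le Cv/|G|$ everywhere, so $|a_j|\le C_jv$. In particular $a_0^2=o(\|F\|_2^2)$. For any $J$, the sum in (1) is at most
$$\big(1+K^2(1-K^{-2})^{2J}\big)\|F\|_2^2+C_{J,K}v^2 .$$
Since $1.02\cdot\frac{25}{64}<\frac25$, choosing $J$ large and then $v$ small proves (1). ∎

### 3.4. The outward diffusion

For $H\in\mathbb C$, let $S=(1-|H|^2/|G|^2)_+$ and $\phi(S)=\frac k2S(1-2S)_+$. Start from $H_0$ at time $s_0=1/v$, and solve
$$dH=1_{\{s|G|^2\ge4\}}\,|G|\,S\,H\,\big(\phi(S)\,dW_1+i\,dW_2\big),\tag{6}$$
where $W_1,W_2$ are independent Brownian motions. For fixed $G$, the coefficients are bounded and Lipschitz in $H$. The tangential and radial coefficients, multiplied by $s$, are
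$$B=1_{\{s|G|^2\ge4\}}\,s|G|S|H|,\qquad B'=\phi(S)B .$$

**Lemma 2.** *If $v$ is small, then for all $s\ge s_0$,*
$$\big(\mathbb E(B+B')\big)^2\ge\Big(1+\frac4s\Big)\mathbb E(B^2+B'^2),\qquad\frac12\le\mathbb E(B^2+B'^2)\le\frac32,\qquad\mathbb E(|H|-|G|)^2\le\frac Cs .$$

*Proof.* Condition on $G$ and use the time $\tau=s|G|^2$. Motion begins at $\tau_*=\max(s_0|G|^2,4)$. At that time, $Q=1/S$ equals $\max(\tau_*+k\sqrt{\tau_*}\,w_1',\tau_*/2)$ if $u\le1/2$, and equals $\tau_*$ otherwise. By Itô's formula, with $W$ a Brownian motion in the new time,
$$dQ=k(1-S)(1-2S)_+\,dW+(1-S)\big(1+\phi^2+4(1-S)\phi^2/S\big)\,d\tau .$$
The coefficients are bounded, so $Q$ stays finite. Where $Q\le2$, the noise vanishes and the drift is nonnegative, so $Q\ge2$ at all times. The drift is therefore at least $1/2$, and it equals $1+O(S)$.

Let $M_\tau$ be $Q_{\tau_*}-\tau_*$ plus the stochastic integral. Then
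$$\|M_\tau\|_2\le k\sqrt\tau,\qquad\|M_\tau\|_p\le C_p\sqrt\tau,\qquad Q\ge\tau/2+M_\tau .$$
Hence $\mathbb P(Q<\tau/4)$ decays faster than any power of $\tau$. This gives $\|S\|_p\le C_p/\tau$, and then $\|Q-\tau-M_\tau\|_p\le C_p\log\tau$. None of these constants depends on $v$ or $G$. From
$$\tau S-1=-\frac{Q-\tau}\tau+\frac{S(Q-\tau)^2}\tau$$
we get
$$\|\tau S-1\|_2\le k\tau^{-1/2}+C\tau^{-1}\log\tau,\qquad\|\tau S-1\|_p\le C_p\tau^{-1/2}.$$
Since $B=\tau S\sqrt{1-S}$, it follows that for $\tau\ge4$,
$$\mathbb E[(B+B'-1)^2|G]\le\frac{k^2}\tau+O(\tau^{-5/4}),\qquad\mathbb E[2BB'|G]=\frac k\tau+O(\tau^{-3/2}).$$
For $\tau<4$ we have $B=B'=0$.

Now average over $G$ using (5). We find $\mathbb E(B^2+B'^2)=1+o(1)$ as $s\to\infty$, and
$$\big(\mathbb E(B+B')\big)^2-\mathbb E(B^2+B'^2)=2\mathbb EBB'-\operatorname{Var}(B+B')\ge\frac{(k-k^2)\log s-C}s .$$
As $k<1$, the first two claims follow. The last follows from $0\le|G|-|H|\le|G|S$, using the bound on $\|S\|_2$ when $\tau\ge4$ and $|G|^2<4/s$ otherwise. ∎

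**Proposition 3.** *Let $v$ be small enough in terms of $K$. For every $\delta'>0$ there is $x\in\mathcal K_1\oplus\mathcal G_1$ with $\bar\lambda x\in[-4v^{1/4},4v^{1/4}]$ such that the variable $H$ in (2) satisfies $\||H|-|G|\|_2\le\delta'$.*

*Proof.* By Lemma 2, choose a final time $s_*>s_0$ at which the diffusion satisfies $\||H|-|G|\|_2\le\delta'/2$. Divide $[s_0,s_*]$ by the points $s_l=s_0+l\Delta$. The Euler scheme for (6) is $H_{l+1}=H_l+\eta_l(w)$, where
$$\eta_l(w)=\sqrt\Delta\,1_{\{s_l|G|^2\ge4\}}|G|S_lH_l\,(\phi(S_l)w_1+iw_2),\qquad w_1+iw_2=w\bar H_l/|H_l|.$$
At each step, $w$ is a normal vector independent of the past. The matrix $D\eta_l$ is symmetric, with eigenvalues $\sqrt\Delta\,B/s_l$ and $\sqrt\Delta\,B'/s_l$ evaluated at $H_l$.

For bounded Lipschitz coefficients, the Euler scheme converges in mean square, uniformly on bounded time intervals [23]. Apply this for fixed $G$, and then use dominated convergence, the relevant moments being bounded by polynomials in $|G|$. For small $\Delta$, the final Euler iterate satisfies $\||H|-|G|\|_2\le\delta'$, and
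$$\dim\eta_l\ge1+3/s_l,\qquad\mathbb E|\eta_l|^2\le2\Delta/s_l^2.\tag{7}$$

We realize these steps in the Gaussian model by Lemma 1, beginning with the history of Proposition 2. Let $y_0=0$ and $b(s)=2s_0^{-1/4}-s^{-1/4}$. At step $l$, use the pixel move $\xi_l$ from (3) with
$$R=\Delta^{-1/4},\qquad A_l=\{|y_l|\le b(s_l)\},$$
and put $y_{l+1}=y_l+t_l\bar\lambda\xi_l(w)$.

We prove by induction that $\mathbb P(A_l)\ge1-1/s_l$. When this holds and $\Delta$ is small, $\dim\xi_l\ge1-2/s_l$ and $\mathbb E|\xi_l|^2\ge1/2$. By (7), Lemma 1 then applies with zero offset and gives $t_l^2\le4\Delta/s_l^2$. Each jump of $y$ is at most $\Delta^{1/4}$. Since $b$ is increasing and $y$ does not move outside $A_l$, we always have $|y_l|\le b(s_l)+\Delta^{1/4}$.

For the induction step, let $j$ be the first index with $s_j\ge s_l/2$. Outside $A_l$ we have
$$|y_l-y_j|\ge s_l^{-1/4}/10 .$$
Indeed, for $j=0$ this follows from $b(s_l)\ge s_l^{-1/4}$. For $j>0$ and small $\Delta$, it follows from $|y_l-y_j|\ge s_j^{-1/4}-s_l^{-1/4}-\Delta^{1/4}$ and $s_j<s_l/2+\Delta$.

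The increments of $y$ are conditionally symmetric and sub-Gaussian with variance proxies $t_i^2$, and $\sum_{j\le i<l}t_i^2\le8/s_l$. Therefore, for small $v$,
$$1-\mathbb P(A_l)\le2e^{-\sqrt{s_l}/1600}\le1/s_l .$$
This completes the induction.

Let $x=x_0+\lambda y$, where $y$ is the final value of $y_l$. Then (2) is the final Euler iterate, and $|x|\le3v^{1/4}+\Delta^{1/4}\le4v^{1/4}$. ∎

## 4. Conclusion

For positive images of bounded contrast, one RPI at $\sigma=1$ leaves exponentially many well-separated near-solutions. Their separation does not shrink with the noise level. Thus the dimension count of [1] cannot be attained stably, uniformly in the image size, and the same is true for $\sigma=1+o(1)$.

The result has three limits. The constant $c$ given by the proof is very small. The noise is worst-case, and exact ambiguity is obtained only after a small perturbation of the mask. Finally, the test images of [1] contain a substantial fraction of zero pixels, where nonnegativity is an active constraint, so the theorem does not contradict those experiments.

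## Appendix A. Proof of Proposition 1

We build arrays that behave like the variables of Section 3.1. Each pixel $\mathbf n$ receives independent data $(\lambda(\mathbf n),\chi(\mathbf n),\zeta_1(\mathbf n),\dots)$. A *mark* is a mean-zero polynomial in these data and their conjugates that has a definite charge. The sign $\chi$ has charge zero.

A *diagram* is a finite rooted tree whose vertices are alternately pixel and frequency vertices. Each edge carries $\Phi$ or $\bar\Phi$. Each pixel vertex carries a deterministic weight array, bounded uniformly in $N$, and at most one mark. Every non-root vertex must satisfy two conditions.

1. Its number of $\Phi$ edges minus its number of $\bar\Phi$ edges equals the charge of its mark, or zero if it is unmarked.
2. If it is unmarked, it has at least three children.

A diagram defines an array as follows. Fix the label of the root, which is a pixel or a frequency. Sum the product of all matrix entries, weights and marks over those labelings of the other vertices in which *marked vertices have distinct labels*. A *branch* consists of one edge at the root and everything below it.

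**Lemma 3.** *Let $D_1,\dots,D_m$ be diagrams with roots of the same type, evaluated at the same site. As $N\to\infty$,*
$$\mathbb E\prod_lD_l=\mathbb E[\text{product of root weights and marks}]\ \sum\ \prod_{\{U,U'\}}\mathbb E[UU']+o(1).$$
*The sum is over pairings of all the branches in which no pair lies in a single $D_l$. The error is uniform in the site and in weights with a given bound.*

*Proof.* Identify the roots. Partition the marked vertices, together with the root if it is a pixel vertex, according to equality of labels. The expectation vanishes unless every non-root block has charge zero and at least two elements. These elements come from different diagrams. Gluing each block gives a connected bipartite multigraph $\Gamma$. We call its vertices *clusters*. Each non-root cluster has equally many $\Phi$ and $\bar\Phi$ edges.

Summing over a non-root frequency label gives a nonnegative multiple of an indicator: the signed sum of the adjacent pixel labels must vanish. So the contribution of the partition is at most $C\operatorname{val}(\Gamma)$ in modulus. Here $\operatorname{val}(\Gamma)$ is the sum without weights, marks or distinctness constraints, and a frequency root is given the label zero.

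Whenever a non-root cluster has degree two, delete it and merge its neighbors. By unitarity, this preserves $\operatorname{val}(\Gamma)$. Suppose the process stops with $V\ge1$ non-root clusters and $E$ edges. These clusters have degree at least four and the root has positive degree, so $2E\ge4V+1$. Hence
$$\operatorname{val}(\Gamma)\le N^{V-E/2}\le N^{-1/4}.$$
Only partitions for which every non-root cluster is deleted can therefore contribute in the limit.

We claim that each deleted cluster consists of two vertices from different diagrams, that its two edges lead to their parents, and that their children were previously deleted in pairs with each other. Argue by induction. So far only parent edges of deleted vertices have been removed, so every surviving non-root vertex retains its parent edge. A non-root cluster of degree two thus has at most two vertices.

If it had only one, that vertex would be unmarked. By condition 2, one of its children would already have been deleted. That deletion would have merged it with the root or with a vertex of another diagram, a contradiction. So the cluster has two vertices, and all their children have been deleted. The partner of a child of one lies in another diagram and has its parent in the cluster, so it is a child of the other. If there are no children, the two vertices form an original block. This proves the claim.

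A non-root vertex in the root cluster would keep its parent edge forever. So a contributing partition pairs whole branches, by isomorphisms that match marked vertices with marked vertices and $\Phi$ with $\bar\Phi$. The partition determines these isomorphisms, because all leaves are marked.

For such a partition, the frequency sums force matched pixel vertices to have equal labels. The remaining sum is an average over random labelings generated from the root downward. Children of a frequency root have independent uniform labels. At any other frequency vertex, the labels of the children are uniform subject to their signed sum being the label of the parent.

There are at least three such children, so the non-root pixel labels, one for each matched pair, are uniform and pairwise independent. Dropping distinctness therefore costs $O(1/N)$, and the average then factors over the pairs of branches. The case of two branches identifies each factor, summed over isomorphisms, with $\mathbb E[UU']+o(1)$. ∎

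The last two paragraphs also compute the covariances. For diagrams $x,x'$ with pixel roots, write $C(x,x')(\mathbf n)=\mathbb E\,x(\mathbf n)\overline{x'(\mathbf n)}$. If $\Phi x$ and $\Phi x'$ are branches, then
$$\mathbb E\big[\Phi x\,\overline{\Phi x'}\big]=N^{-1}\sum_{\mathbf n}C(x,x')(\mathbf n)+o(1).\tag{8}$$
Next let $X$ join at a frequency root the branches $\Phi x_1,\dots,\Phi x_m$, some of them conjugated, and let $X'$ be formed in the same way. If $\Phi^*X$ and $\Phi^*X'$ are branches, then
$$\mathbb E\big[\Phi^*X\,\overline{\Phi^*X'}\big]=\sum_\iota C_1*\dots*C_m+o(1).\tag{9}$$
Here $\iota$ ranges over the bijections between the branches of $X$ and $X'$ that preserve conjugation. The factor $C_l$ is $C(x_l,x'_{\iota(l)})$, reflected and conjugated if branch $l$ is conjugated. The corresponding expectations without the outer conjugation tend to zero.

*Proof of Proposition 1.* All limits below are uniform in the site and in $f$.

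Let $\pi_j$ be the convolution of $j+1$ copies of $f^2$ with $j$ copies of its reflection. The array $f^2$ has mean one and lies in $[K^{-2},K^2]$. Convolution with it, or with its reflection, contracts mean-zero arrays in the maximum norm by the factor $1-K^{-2}$. Hence
$$K^{-2}\le\pi_j\le1+K^2(1-K^{-2})^{2j}.$$
For large $J$, take the truncated expansions
$$\tilde F=\sum_{1\le j\le J}a_jg_j,\qquad\tilde x=\sum_{i\le J}(b_ip_i+b_i'z_i),$$
and put $\pi=\sum_{1\le j\le J}a_j^2\pi_j$. By (1), $\pi\le\gamma^2/1.02$. Also $\pi$ is bounded below, independently of $N$ and $f$.

Let $z_0$ be a further standard Gaussian. Fix a multiple $q$ of a clipping map such that
$$\mathbb E[q(\Re z_0)\Re z_0]=1,\qquad\mathbb E\,q(\Re z_0)^2\le2.004 .$$
This is possible because $q(t)=2t$ gives the values $1$ and $2$. Approximate $q$ in $L^2$ by an odd polynomial $\tilde q$ that satisfies the same equality. Then
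$$p=\lambda\tilde q(\Re(\bar\lambda z_0))-z_0$$
is orthogonal to $z_0$, has mean zero given $\lambda$, and satisfies $A:=\|p\|_2^2\le1.005$. Thus $\sqrt{\gamma^2-A\pi}\ge\gamma/10$.

We now define arrays, written in boldface, that are linear combinations of branches. For a Wick monomial, let $[\,\cdot\,]$ be the diagram that joins at one root a copy of the corresponding array, or of its conjugate, for each factor. On the pixel side, a nonconstant factor in $\lambda$ and the seeds becomes the mark of the root. Extend the bracket multilinearly, absorbing deterministic multipliers into the root weight. Put
$$\mathbf G=\Phi(\lambda f),\qquad\mathbf z_0=\pi^{-1/2}\Phi^*[\tilde F],\qquad\gamma\mathbf p_0=\sqrt\pi\,[p]+\sqrt{\gamma^2-A\pi}\,\lambda\chi,\qquad\mathbf Z_0=\Phi\mathbf p_0,$$
and, for $i\ge1$,
$$\mathbf p_i=[p_i],\qquad\mathbf Z_i=\Phi\mathbf p_i,\qquad\mathbf z_i=\Phi^*[P_i].$$
The numbering of the bases makes this a recursion. Conditions 1 and 2 hold because every transformed monomial has charge one and, if unmarked, degree at least three.

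The formula in Lemma 3 is Wick's formula for a product of Wick monomials [22]. So once the covariances of some of these arrays converge at a site, their joint moments with their brackets converge to the Gaussian values. In particular, the arrays converge in law to Gaussians, independent of the data at the root. Each bracket differs by $o(1)$ in mean square from its polynomial evaluated at the arrays.

We check inductively that at every pixel, for $i,j\ge0$,
$$C(\mathbf z_i,\mathbf z_j)\to\delta_{ij},\qquad C(\mathbf p_i,\mathbf p_j)\to\delta_{ij},\qquad C(\mathbf p_i,\lambda f)\to0.\tag{10}$$
For $\mathbf z_0$, this is (9) and the definition of $\pi$. For $\mathbf p_i$, it follows from Lemma 3, the earlier covariances, the orthonormality of the $p_i$, and the properties of $p$. For $\mathbf z_i$ with $i\ge1$, use (9). Only bijections that match equal variables contribute. Since $P_i$ contains some $Z_j$ or its conjugate, each contributing convolution has a factor that tends to the constant one, and the means of its other factors tend to one. Each such convolution therefore tends to one, and (10) follows from the orthonormality of the Wick monomials.

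By (8), the arrays $\mathbf G,\mathbf Z_0,\mathbf Z_1,\dots$ are then asymptotically independent standard Gaussians at each frequency. Now set
$$\mathbf y=(1+a_0)\lambda f+\sqrt\pi\,\mathbf z_0+\gamma\mathbf p_0+\sum_{1\le i\le J}(b_i\mathbf p_i+b_i'\mathbf z_i).$$
By construction,
$$\Phi\mathbf y=(1+a_0)\mathbf G+[\tilde F]+\gamma\mathbf Z_0+\sum_{1\le i\le J}(b_i\mathbf Z_i+b_i'[P_i]).$$
Thus $\mathbb E\||\Phi\mathbf y|-Y\|^2\to\||\tilde H|-|G|\|_2^2$, where $\tilde H=(1+a_0)G+\tilde F+\gamma Z_0+T\tilde x$. As $J\to\infty$, $\tilde H\to H$ in $L^2$.

Finally, evaluate $\tilde x$ at the pixel data and the arrays $\mathbf z_i$, and define
$$h=(1+a_0)f+\sqrt\pi\,q(\Re(\bar\lambda\mathbf z_0))+\sqrt{\gamma^2-A\pi}\,\chi+\psi_\ell(\Re(\bar\lambda\tilde x)).$$
This image is real and satisfies the stated bound on $\max|h-f|$. The point $\lambda\psi_\ell(\Re(\bar\lambda\tilde x))$ is the nearest point to $\tilde x$ in the segment $\lambda[-\ell,\ell]$, and in the Gaussian model that segment contains $x$. Hence
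$$\limsup_{N\to\infty}\big(\mathbb E\|\lambda h-\mathbf y\|^2\big)^{1/2}\le\gamma\|q-\tilde q\|_2+\|x-\tilde x\|_2 .$$
Taking the approximations accurate enough gives the residual bound.

In the limit, $\chi(\mathbf n)$ is independent of the other terms of $h(\mathbf n)$. So $\mathbb E\langle h-f,\chi\rangle\ge\gamma/10-o(1)$. ∎

## Appendix B. Proof of Theorem 1

Normalize $\|f\|=1$, so that $1/K\le f\le K$. Fix $v$ so small that Propositions 2 and 3 apply and
$$K|a_0|+C\gamma+4v^{1/4}\le\epsilon/K .$$
Then $\gamma$ depends only on $K$ and $\epsilon$. Define
$$\mathcal S(\lambda)=\{h\text{ real}:\ |h-f|\le\epsilon f,\ r(h)\le\delta/2\},\qquad\mathcal W(\lambda)=\mathbb E_\chi\max_{h\in\mathcal S(\lambda)}\langle h-f,\chi\rangle .$$
The set $\mathcal S(\lambda)$ is compact and contains $f$, and $0\le\mathcal W\le1$.

Apply Propositions 1 and 3 with $\delta'$ small. By Markov's inequality, for large $N$ the resulting image lies in $\mathcal S(\lambda)$ with probability at least $1-\gamma/40$. Therefore
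$$\mathbb E\mathcal W\ge\gamma/20-\gamma/40=\gamma/40 .$$
So the set of masks $\mathcal E=\{\mathcal W\ge\gamma/80\}$ has probability at least $\gamma/80$.

Put $c_1=\gamma/160$. For $\lambda\in\mathcal E$, take a maximal $c_1$-separated subset $h_1=f,h_2,\dots,h_M$ of $\mathcal S(\lambda)$. Every element of $\mathcal S(\lambda)$ is within $c_1$ of some $h_i$. Each $\langle h_i-f,\chi\rangle$ is sub-Gaussian with variance proxy at most $1/N$. Hence
$$2c_1\le\mathcal W(\lambda)\le c_1+\sqrt{2N^{-1}\log M},$$
and so $M\ge e^{c_1^2N/2}$.

It remains to raise the probability. Write $\lambda(\mathbf n)=e^{2\pi i\Psi(X_{\mathbf n})}$, where the $X_{\mathbf n}$ are independent $N(0,1)$ variables and $\Psi$ is their distribution function. The distance $d$ from $\lambda$ to $\mathcal E$ in the norm $\|\cdot\|$ is a $\sqrt{2\pi/N}$-Lipschitz function of $X$. By Gaussian concentration, $d$ deviates from its mean by at least $t$ in a given direction with probability at most $e^{-Nt^2/(4\pi)}$.

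Since $\mathbb P(d=0)\ge\gamma/80$, we have $\mathbb Ed=O(N^{-1/2})$. Thus, for large $N$,
$$\mathbb P\big(d\ge\delta/(6K)\big)\le e^{-c_2\delta^2N},\qquad c_2=(576\pi K^2)^{-1}.$$

If $d<\delta/(6K)$, choose $\lambda'\in\mathcal E$ within that distance of $\lambda$, and use the images $h_i$ belonging to $\lambda'$. Replacing $\lambda'$ by $\lambda$ changes each residual by at most $3K\|\lambda-\lambda'\|\le\delta/2$. The theorem follows with $c=\min(c_1,c_1^2/2,c_2)$. ∎
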